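# INCONSISTENCY OF INCREMENT-BASED MONOTONE LEAST SQUARES FOR PANEL COUNTS UNDER FREQUENT ASYNCHRONOUS VISITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Lagakos and Lockhart (2009) estimate the mean function of a counting process by fitting a monotone function to observed increments by least squares. We ask whether this estimator approaches the complete-data estimator as visits become frequent, and find that it does not. Let $n$ subjects be seen at independent Poisson times of rate $m\to\infty$ and at the end of the study. For processes with a positive continuous rate that satisfy moment conditions, the estimator is consistent if and only if $m/n\to0$. It converges to twice the true mean function if $m/n\to\infty$. When $m=o(n)$ exceeds every power of $\log n$, the pointwise error is the sum of a Chernoff term of order $(nm^2)^{-1/3}$, a normal term of order $n^{-1/2}$, and an explicit positive bias of order $(m/n)^{2/3}$. Under sufficiently frequent independent stationary visits, every fixed integrable weighting of the increments by interval length overestimates by a factor of at least $2\log2$. So does the true inverse covariance weight for Poisson counts, if the visit intensity is finite. For Poisson visits, a one-step correction is pointwise asymptotically equivalent to the complete-data estimator whenever $m/n^{1/4}\to\infty$.

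*Key words and phrases:* Chernoff distribution, dense observation, generalized isotonic regression, least majorant, panel counts.

## 1. Introduction

Let $N(t)$ count the events that a subject has experienced by time $t$. We want to estimate $\Lambda_0(t)=E\{N(t)\}$ from $n$ subjects whose counts are read only at visits. Under continuous observation one would use the sample mean $\bar N(t)$, which is the Nelson-Aalen estimator when there is no censoring. It is natural to expect a panel count estimator to approach $\bar N$ as the visits become frequent.

Sun and Kalbfleisch (1995) apply isotonic regression to the observed counts, and Wellner and Zhang (2000) obtain the cube-root limit law of that estimator. Hu, Lagakos and Lockhart (2009), henceforth HLL, embed it in a class of monotone generalized least squares estimators and prove consistency for a fixed visit distribution. Their simulations use about four visits per subject. They favour the cumulative observed increment (COI) weight over the Sun-Kalbfleisch weight, and favour covariance-based (GEE) weights still more. The unconstrained COI estimator reduces to the Nelson-Aalen estimator under continuous observation (Hu and Lagakos (2007)). Groeneboom (2025) studies an analogue of the COI estimator for interval censoring with two inspections. He sketches a proof of a Chernoff limit, leaving open the control of the off-diagonal terms.

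In these papers the visit distribution does not change with $n$. Tang, Banerjee and Kosorok (2012) let it change, but with one inspection per subject. For linear smoothers of longitudinal data, increasing the number of visits leads to a root-$n$ rate, which further visits preserve (Li and Hsing (2010), Zhang and Wang (2016)). In finite-dimensional normal models, correct inequality constraints are known to be able to harm the estimation of a linear functional (Shinozaki and Chang (1999), Freyberger and Kappenberg (2026)).

This paper shows that, beyond about $n^{1/4}$ Poisson visits per subject, additional visits make the COI estimator worse, until it is finally inconsistent. A small example shows why. Suppose the whole sample contains one event, known to lie between two consecutive visits of its subject. Suppose every other subject has exactly one visit between those two. Give the estimate total mass $a$, half at each end of the interval. The sum of squares is $(1-a)^2+(n-1)a^2/2$, and no other placement does better. The minimum is at $a=2/(n+1)$, whereas $\bar N$ assigns mass $1/n$.

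Section 2 states the limit theory for Poisson visits. Section 3 gives the representation on which it rests. Section 4 treats other weights and visit processes, and gives a correction. Section 5 lists what remains open. The theorems are proved in the Appendix.

## 2. The Increment Estimator Under Frequent Visits

Let $N_1,\ldots,N_n$ be independent copies of a counting process $N$ on $[0,1]$, with $N(0)=0$, whose law does not depend on $n$. The visits of subject $i$ cut $(0,1]$ into a family $\mathcal I_i$ of left-open, right-closed intervals, which we call *cells*. We identify a nondecreasing function with its measure. The COI estimator $\hat\Lambda_n$ minimizes

$$L_n(\Lambda)=\sum_{i=1}^n\sum_{I\in\mathcal I_i}\{N_i(I)-\Lambda(I)\}^2 \tag{2.1}$$

over nondecreasing right-continuous step functions that start at zero and jump only at visit times.

*Condition A:* $\Lambda_0$ has a continuous, strictly positive derivative $\lambda$ on $[0,1]$.

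*Condition B:* $E\exp\{cN(1)\}<\infty$ for some $c>0$, and the second factorial moment measure of $N$ has a bounded density on $[0,1]^2$.

*Condition C:* Each subject is seen at the points of a Poisson process of rate $m=m_n\to\infty$ on $(0,1)$, and at time 1. The visit processes are independent of each other and of the counts.

Condition B holds for Poisson and gamma-mixed Poisson processes with bounded rate. Condition C is Observation Scheme A of HLL with rate $m$. The closing visit is added so that their consistency theorem applies for each fixed $m$.

**Theorem 1.** *Assume Conditions A–C and $n/m\to\rho_0\in[0,\infty]$. Then*

$$\sup_{0\le t\le1}\Big|\hat\Lambda_n(t)-\int_0^t\psi\{\rho_0\lambda(s)\}\lambda(s)\,ds\Big|\to0$$

*in probability. The function $\psi$, defined in (3.4), does not depend on the law of $N$. It is continuous and nonincreasing on $[0,\infty]$, with $\psi(0)=2$, $\psi(\infty)=1$, and $1<\psi<2$ in between. In particular, $\hat\Lambda_n$ is consistent if and only if $m/n\to0$, and it converges to $2\Lambda_0$ if $m/n\to\infty$.*

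The loss begins long before consistency fails. Let $\mathbb W$ be two-sided standard Brownian motion and let $Z=\operatorname{argmax}_z\{\mathbb W(z)-z^2\}$, which has Chernoff's distribution. Put

$$\kappa=4^{1/3}E(Z^2)\approx0.418,$$

where we use $E(Z^2)\approx0.26356$ from Groeneboom and Wellner (2001).

**Theorem 2.** *Assume Conditions A–C, $m/n\to0$, and $m/(\log n)^a\to\infty$ for every $a$. For each $t\in(0,1)$,*

$$
\begin{aligned}
\hat\Lambda_n(t)-\Lambda_0(t)={}&\Big\{\frac{2\lambda(t)^2}{nm^2}\Big\}^{1/3}Z_n+\Big\{\frac{\operatorname{Var}N(t)+\Lambda_0(t)/2}{n}\Big\}^{1/2}U_n\\
&+\Big(\frac mn\Big)^{2/3}\Big\{\kappa\int_0^t\lambda(s)^{1/3}ds+o_p(1)\Big\},
\end{aligned}\tag{2.2}
$$

*where $(Z_n,U_n)$ converges in distribution to $(Z,U)$, with $U$ standard normal and independent of $Z$.*

The orders of the first and third terms have product $1/n$. In the range of Theorem 2, the estimator is therefore root-$n$ consistent exactly when $m\asymp n^{1/4}$. With fewer visits the limit law is Chernoff's, and with more visits the scaled error converges to a positive constant.

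## 3. Representation of the Estimator $\hat\Lambda_n$

### 3.1. Preparation

Stretch time by the factor $m$, so that visits have unit rate on $(0,m)$. For a stretched interval $I$, the symbols $N_i(I)$ and $\Lambda_0(I)$ refer to $I/m$. Put $\rho=n/m$. Define measures on $(0,m]$ by $\nu(0,mt]=n\hat\Lambda_n(t)$ and $\nu_0(0,mt]=n\Lambda_0(t)$, so that $\nu_0$ has density $\rho\lambda(x/m)$.

Let $I_i(x)$ be the cell of subject $i$ that contains $x$, and set

$$K(x,y)=\frac1n\sum_{i=1}^n1\{y\in I_i(x)\},\qquad G(x)=\sum_{i=1}^nN_i\{I_i(x)\},$$

with $G=0$ outside $(0,m]$. Write $K\nu(x)=\int K(x,y)\nu(dy)$.

The derivative of (2.1) with respect to the jump at a visit $z$ is $2\{K\nu(z)-G(z)\}$. Both $K\nu$ and $G$ are left-continuous and constant between consecutive pooled visits. The Kuhn-Tucker conditions therefore read

$$K\nu\ge G\ \text{ on }(0,m],\quad\text{with equality at the atoms of }\nu. \tag{3.1}$$

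The mean of $K(x,y)$ is $k(x,y)=e^{-|x-y|}$. For a finite signed measure $\beta$ we have $(k\beta)''=k\beta-2\beta$ in the sense of distributions, and hence

$$\beta(-\infty,x]=\frac12\int_{-\infty}^xk\beta-\frac12(k\beta)'(x+). \tag{3.2}$$

### 3.2. The estimator as a least majorant

Let $\mathcal S$ be the class of continuous functions $w$ on $\mathbb R$ with $w''\le w$. Equivalently, for any fixed $x$, the ratio $w(x+y)/\cosh y$ is a concave function of $\tanh y$. This change of variable is standard in optimal stopping (Dayanik and Karatzas (2003)). The class contains the nonnegative constants and every $k\beta$ with $\beta\ge0$. It is closed under sums, mixtures and minima.

Let $Rf$ be the least member of $\mathcal S$ that dominates $f$. After the change of variable it is an ordinary least concave majorant. The map $R$ is monotone, subadditive and positively homogeneous, and it commutes with the addition of $\alpha e^x+\alpha'e^{-x}$. In particular,

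$$|f_1-f_2|\le w\in\mathcal S\quad\text{implies}\quad|Rf_1-Rf_2|\le w. \tag{3.3}$$

**Lemma 1.** *Let $u=k\nu$, $u_0=k\nu_0$ and $f=\{G-(K-k)\nu\}1_{(0,m]}$. Then $u=Rf$ and $u_0=R(u_01_{(0,m]})$. For a bounded interval $I$, $R1_I$ equals $w_I(x)=e^{-\operatorname{dist}(x,I)}$.*

**Proof.** By (3.1), $u\ge f$, with equality at the atoms of $\nu$. Let $w\in\mathcal S$ dominate $f$. Then $w-u$ is nonnegative at the atoms and has nonnegative lower limits at $\pm\infty$. On a maximal interval where $w-u<0$ we would have $(w-u)''\le w-u<0$. Concavity would then contradict the boundary values, so $w\ge u$. The other two claims follow in the same way, with $[0,m]$ or the closure of $I$ in place of the set of atoms. ∎

For $0<\theta<\infty$, take a Poisson process of rate $\theta$ on $\mathbb R$. Extend each point to an interval $I_j$ by independent standard exponential lengths on its two sides. Put $G_\theta=\sum_j1_{I_j}$ and

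$$\psi(\theta)=\frac{E\{RG_\theta(0)\}}{2\theta},\qquad\psi(0)=2,\qquad\psi(\infty)=1. \tag{3.4}$$

Lemma 1 indicates where the two theorems come from. The cell containing an event has mean length 2, and $\int w_I=|I|+2$. By (3.2), an isolated event thus receives $\nu$-mass $1+|I|/2$, whose mean is 2. When events are crowded, the gap between the majorant and its obstacle is relatively small. But it is nonnegative, and (3.2) integrates it over the whole past. The Appendix makes this rigorous, the main step being the control of $K-k$.

## 4. Other Weights and a Correction

### 4.1. Observed sample mean weight (OSM)

The identity weight gives the Sun-Kalbfleisch estimator $\hat\Lambda_{OSM}$. A standard argument shows that it is not harmed by frequent visits.

**Proposition 1.** *Under Conditions A–C, $\hat\Lambda_{OSM}(t)-\bar N(t)=O_p\{(nm)^{-1/3}\}$ for each $t\in(0,1)$.*

Combined with Theorems 1 and 2, this shows that the ratio of the OSM error to the COI error tends to zero in probability when $m/n^{1/3}\to\infty$. The ranking that HLL observe with few visits is then reversed.

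### 4.2. A correction for the increment weight (COI)

The bias accumulates over long stretches of time, so we use $\hat\Lambda_n$ only to impute short increments. Let $T_i(t)$ be the last visit of subject $i$ before $t$, or 0 if there is none, and put

$$\check\Lambda_n(t)=\frac1n\sum_{i=1}^n\Big[N_i\{T_i(t)\}+\hat\Lambda_n(t)-\hat\Lambda_n\{T_i(t)\}\Big].$$

**Theorem 3.** *Assume Conditions A–C and $m/n^{1/4}\to\infty$. For each $t\in(0,1)$, $\sqrt n\{\check\Lambda_n(t)-\bar N(t)\}\to0$ in probability.*

There is no upper restriction on $m$, so the result holds even when $\hat\Lambda_n$ is inconsistent. The corrected estimator has no tuning parameter, but it need not be monotone.

### 4.3. Generalized estimating equation weights (GEE)

One might hope to remove the inconsistency by weighting the increments, or by scheduling visits more regularly. On the original time scale, multiply the term for cell $I$ in (2.1) by

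$$\omega(I)=g(m|I|)\,|I|\Big/\int_Ip(s)\,ds.$$

Here $g>0$ is measurable, $p>0$ is continuous on $[0,1]$, and neither depends on $n$. Call the minimizer $\hat\Lambda_n(\cdot;\omega)$.

Taking $p=1$ gives an arbitrary weighting by length. Taking $p=\lambda$ and $g(x)=1/x$ gives $\omega(I)\propto1/\Lambda_0(I)$. For Poisson counts this is the GEE weight of HLL, computed from the true covariance.

*Condition D:* Subject $i$ is seen at the points of $\Pi_i/m$ in $(0,1)$, and at time 1. The $\Pi_i$ are independent of the counts and are independent copies of a fixed stationary simple point process that is almost surely nonempty. If $L$ is the length of the gap of $\Pi_1$ that covers the origin, there are $b_n\ge1$ with $nP(L>b_n)\to0$ and $m/(nb_n)\to\infty$.

For Poisson visits it suffices that $m/(n\log n)\to\infty$. For equally spaced visits with independent uniform phases it suffices that $m/n\to\infty$.

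**Theorem 4.** *Assume Conditions A, B and D, and $E\{g(L)\}<\infty$. For each $t\in(0,1]$ and $\epsilon>0$,*

$$P\big\{\hat\Lambda_n(t;\omega)\ge(2\log2-\epsilon)\Lambda_0(t)\big\}\to1.$$

The overestimation is thus at least 38 percent. For the GEE weight, $E\{g(L)\}=E(1/L)$ is the intensity of $\Pi_1$.

## 5. Final Remarks

For Poisson visits, we have determined when the monotone increment estimator is consistent, what it converges to otherwise, and the leading term of its bias. The unconstrained estimator is conditionally unbiased, so the bias is produced by a constraint that the true mean function satisfies.

The results are asymptotic, and no simulations are reported. Inserting the values $n=100$, $m=4$ and $\lambda=6$ used by HLL formally into (2.2) gives a relative bias of about 1.5 percent, which would be easy to miss.

Theorem 4 concerns weights fixed in advance. It does not cover weights recomputed from the current estimate, or the maximum likelihood estimator of Wellner and Zhang (2000). We have not determined whether $2\log2$ is the best constant, or what replaces (2.2) for general visit processes.

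## Appendix. Technical Details

Throughout, $c$ and $C$ denote positive constants, $M_i=N_i-\Lambda_0$, and $\ell=(\log n)^2$. The norm $\|\cdot\|$ is the supremum over $(0,m]$. We write $A\lesssim B$ if $A\le(\log n)^CB$ on an event whose probability tends to one. By Condition B there is a bounded function $q$ such that, on the original time scale,

$$\operatorname{Cov}\{N(I),N(I')\}=\Lambda_0(I\cap I')+\int_I\int_{I'}q. \tag{A.1}$$

### A. Known results and uniform bounds

The next lemma specializes Theorems 2.6.7, 2.14.1 and 2.11.22 of van der Vaart and Wellner (1996). They apply because a path of bounded variation is a difference of monotone paths, and a totally ordered class of functions is VC-subgraph.

**Lemma 2.** *Let $F_1,\ldots,F_n$ be i.i.d. centered left-continuous processes on a bounded interval, vanishing at a fixed point, with total variation at most $V_i$. Their law may depend on $n$.*

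*(a) $E\sup|\sum_iF_i|^2\le CnE(V_1^2)$.*

*(b) Suppose that $nE(V_1^2)=O(1)$, that $nE(V_1^2;V_1>\epsilon)\to0$ for all $\epsilon>0$, and that $nE\{F_1(z)-F_1(z')\}^2\le C|z-z'|$. Then $\sum_iF_i$ is asymptotically equicontinuous.*

A tilde denotes the least concave majorant. The following facts are known or follow quickly from known ones; see Groeneboom (2011) and Janson (2013).

**Lemma 3.** *Let $X_t(z)=\{2\lambda(t)\}^{1/2}\mathbb W(z)-\lambda(t)z^2$. Then $\tilde X_t$ is almost surely differentiable at 0, with derivative distributed as $2\{2\lambda(t)^2\}^{1/3}Z$. Moreover $E\tilde X_t(0)=2\kappa\lambda(t)^{1/3}$.*

**Proof.** Put $X(z)=\mathbb W(z)-z^2$. Brownian scaling shows that $X_t(\cdot)$ has the law of $\{4\lambda(t)\}^{1/3}X[\{\lambda(t)/2\}^{1/3}\,\cdot\,]$. It is classical that $\tilde X'(0)$ exists and is distributed as $2Z$. It remains to show that $E\tilde X(0)=2E(Z^2)$.

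Differentiating $E\max_z\{\mathbb W(z)-az^2\}=a^{-1/3}E\max X$ at $a=1$ gives $E\max X=3E(Z^2)$. The convex function $\mu(a)=\max_z\{X(z)+2az\}$ has minimum $\tilde X(0)$, and $\mu'(a)$ is distributed as $2(Z+a)$. Hence

$$E\{\max X-\tilde X(0)\}=2\int_0^\infty E(Z+a)^-da+2\int_{-\infty}^0E(Z+a)^+da=E(Z^2).\qquad∎$$

Put $D=K-k$. Let $\xi(x)=\sum_iM_i\{I_i(x)\}=G(x)-K\nu_0(x)$ on $(0,m]$, and $\xi=0$ elsewhere.

**Lemma 4.** *Assume Conditions A–C.*

*(a) Let $\mathcal X\subset(0,m]$ be a nonrandom set covered by $n^2$ unit intervals. With probability tending to one, uniformly in $\mathcal X$, all cells that meet $\mathcal X$ have length at most $\ell$, and*

$$|D(x,y)|\le\ell n^{-1/2}e^{-(|x-y|-\ell)^+},\qquad x\in(0,m],\ y\in\mathcal X.$$

*(b) Suppose $m\le n$ and put $h=\rho^{-1/3}$. Uniformly over $x,y,y'\in(0,m]$ with $|y-y'|\le h$,*

$$|D(x,y)-D(x,y')|\lesssim(h/n)^{1/2},\qquad|\xi(y)|\lesssim\rho^{1/2},\qquad|\xi(y)-\xi(y')|\lesssim\rho^{1/3}.$$

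**Proof.** The probability that a cell longer than $\ell$ meets $\mathcal X$ is at most $Cn^3\ell e^{-\ell}$. Off this event $K(x,y)=0$ for $|x-y|>\ell$, which gives (a) for such pairs.

Cover the remaining arguments by a grid of mesh at most $1/n$ with polynomially many points. Except with probability smaller than any power of $n$, each grid interval contains at most $\ell$ pooled visits and $\max_iN_i(1)\le\ell$. Rounding to the grid then changes $D$ by $O(\ell/n)$ and $\xi$ by $O(\ell^2)$. Truncation at $N_i(1)\le\ell$ changes means by less than any power of $n$.

At grid points, apply Bernstein's inequality and a union bound. The summands of $nD$, of its increments, of $\xi$, and of its increments have variances at most $1$, $Ch$, $C/m$ and $Ch/m$, respectively. This follows from (A.1), since an increment vanishes unless the subject has a visit between the two arguments. Finally, $\rho h=\rho^{2/3}\ge1$ and $nh\ge1$. ∎

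### B. Proof of Theorem 2

In Lemmas 5–7 we assume only Conditions A–C and $\rho\to\infty$. Put $h=\rho^{-1/3}$ and

$$\delta=\nu-\nu_0,\qquad v=k\delta,\qquad r=D\delta,\qquad r_-(x)=\int_{y\le x}D(x,y)\delta(dy),$$

$$f_0=(u_0+\xi)1_{(0,m]},\qquad\Gamma=Rf_0-f_0.$$

On $(0,m]$, the obstacle of Lemma 1 is $f=f_0-r$. Lemma 1 and (3.3) give

$$\|u-Rf_0\|\le\|r\|,\qquad\|v\|\le\|\xi\|+\|r\|,\qquad\|\Gamma\|\le2\|\xi\|. \tag{A.2}$$

**Lemma 5.** *We have $\|r\|\lesssim\rho n^{-1/2}$ and $\|v\|\lesssim\rho^{1/2}$. If $m/(\log n)^a\to\infty$ for all $a$, then $\|r\|+\|r_-\|=o_p(\rho^{1/3})$.*

**Proof.** For a unit interval $J$ containing $x$,

$$|\delta|(J)\le e\{u(x)+u_0(x)\}\le C(\rho+\|v\|).$$

Lemma 4 and (A.2) therefore give $\|r\|+\|r_-\|\lesssim n^{-1/2}(\rho+\|r\|)$. Absorbing the last term yields $\|r\|+\|r_-\|\lesssim\rho n^{-1/2}$. Consequently $\|v\|\lesssim\rho^{1/2}$ and $|\delta|(J)\lesssim\rho$. When $\rho\le n^{1/2}$ the last claim also follows, because then $\rho n^{-1/2}\le n^{-1/6}\rho^{1/3}$.

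Suppose now that $\rho>n^{1/2}$, so that $\|v\|=o_p(\rho)$. On $(0,m]$,

$$v''=\{v+2\rho\lambda(\cdot/m)\}-2\nu,$$

and the term in braces lies in $[0,C\rho]$ with probability tending to one. Thus $v'$ increases between atoms, at rate at most $C\rho$, and jumps down at atoms. Also $v'(0)=v(0)$ and $v'(m+)=-v(m)$.

By (3.1), $v\ge\xi-r$, with equality at atoms. Let $\Delta$ be the largest change of $\xi-r$ over a distance at most $h$, so that $\Delta\lesssim\rho^{1/3}+\|r\|$. At an atom $z\le m-h$,

$$-\Delta\le v(z+h)-v(z)\le hv'(z+)+C\rho h^2.$$

At an atom $z>m-h$ we have $v'(z+)\ge-v(m)-C\rho h$. Looking to the left in the same way bounds $v'(z-)$ from above. Monotonicity between atoms now gives

$$\|v'\|\le\Delta/h+C\rho h+\|v\|\lesssim B,\qquad B=\rho^{2/3}+\rho^{1/3}\|r\|.$$

By (3.2), $|\delta(J)|\lesssim B$ for all intervals $J$ of length at most $2\ell$.

In $r(x)$ and $r_-(x)$, the range $|y-x|>\ell$ contributes $\lesssim\rho e^{-\ell}$. Cut the remaining range into $O(\ell/h)$ blocks of length at most $h$, and replace $D(x,\cdot)$ on each block by one of its values. By Lemma 4(b), the error is $\lesssim\rho(h/n)^{1/2}$. Summation by parts shows that the integral of the resulting step function is $\lesssim B\{n^{-1/2}+h^{-1}(h/n)^{1/2}\}$. Altogether,

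$$\|r\|+\|r_-\|\lesssim n^{-1/2}(\rho^{5/6}+\rho^{1/2}\|r\|)=m^{-1/2}(\rho^{1/3}+\|r\|).$$

Since $m$ exceeds every power of $\log n$, the last term can again be absorbed. ∎

For $s\in(0,1)$, put $W_{n,s}(z)=\rho^{-1/3}\{\xi(ms+hz)-\xi(ms)\}$.

**Lemma 6.** *For $x\in[2,m-2]$ and $b>0$,*

$$E\xi(x)^2\le C\rho,\qquad E\sup_{|y|\le b}|\xi(x+y)-\xi(x)|^2\le C\rho b. \tag{A.3}$$

*Let $s\ne s'$ lie in $(0,1)$ and let $t\in(0,1]$. Then $W_{n,s}$, $W_{n,s'}$ and $(2\sqrt n)^{-1}\int_0^{mt}\xi$ converge jointly in distribution, locally uniformly for the processes, to independent limits. The limit of $W_{n,s}$ has the law of $\{2\lambda(s)\}^{1/2}\mathbb W$. The last limit is centered normal with variance $\operatorname{Var}N(t)+\Lambda_0(t)/2$.*

**Proof.** Consider one subject and a window $J\subset(0,m]$ of length $b\le2$. Let $J^*$ be the union of the cells that meet $J$. The variation of $y\mapsto M\{I(y)\}$ over $J$ is at most

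$$V_J=2\{N(J^*)+\Lambda_0(J^*)\}\,1\{J\text{ contains a Poisson visit}\}.$$

The length $|J^*|$ is at most $b$ plus two standard exponentials that are independent of the visits in $J$. So (A.1) gives $E(V_J^2)\le Cb/m$, and likewise $E[M\{I(y)\}^2]\le C/m$. Lemma 2(a) gives (A.3) for $b\le1$, and covering by unit windows gives it for $b>1$.

If $V_J>a_0=2+2\Lambda_0(1)$, then $N(J^*)\ge2$ and $V_J^2\le CN(J^*)\{N(J^*)-1\}$. Hence $E(V_J^2;V_J>a_0)\le Cb/m^2$. Since $n\rho^{-2/3}=m/h$, the processes $W_{n,s}$ satisfy the hypotheses of Lemma 2(b) on compact intervals.

We next compute covariances. The interval between $ms+hz$ and $ms+hz'$ contains exactly one visit with probability $h|z-z'|\{1+o(1)\}$. Given this, the two adjacent cells have total mean length $2+o(1)$. By (A.1), the increment for one subject then has variance $\{2\lambda(s)+o(1)\}/m$. Two or more visits contribute $O(h^2/m)$. Thus

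$$\operatorname{Var}\{W_{n,s}(z)-W_{n,s}(z')\}\to2\lambda(s)|z-z'|.$$

Let $J,J'$ be disjoint windows of length $O(h)$. Both contain visits with probability $O(h^2)$. The Cauchy-Schwarz inequality given the visits, followed by Hölder's inequality, gives $E(V_JV_{J'})\le Ch^{3/2}/m$. The covariances between $W_{n,s}$ and $W_{n,s'}$ therefore vanish in the limit.

Finally, $\frac12\int_0^{mt}\xi$ is a sum of $n$ copies of

$$S=\int_0^1\varphi(\tau)\,dM(\tau),\qquad\varphi(\tau)=\tfrac12|I(m\tau)\cap(0,mt]|.$$

These have bounded fourth moments, because $\varphi$ has bounded moments and is independent of $N$. Away from the ends, $|I(m\tau)|$ is asymptotically Gamma(2), with mean 2 and second moment 6. So, almost everywhere,

$$E\varphi(\tau)^2\to\tfrac32\,1\{\tau<t\},\qquad E\varphi(\tau)\varphi(\tau')\to1\{\tau,\tau'<t\}.$$

By (A.1), $E(S^2)\to\operatorname{Var}N(t)+\Lambda_0(t)/2$. The covariance of the normalized sum with $W_{n,s}(z)$ is at most $C\{E(S^2;J\text{ contains a visit})\}^{1/2}$ in absolute value, with $|J|=h|z|$, and this tends to zero. The Lindeberg theorem completes the proof. ∎

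The next lemma is modelled on results for the distance between a cumulative estimator and its concave majorant (Durot and Tocquet (2003), Kulikov and Lopuhaä (2006)). For $x\in[2,m-2]$, put

$$Y_x(y)=f_0(x+y)-f_0(x)\cosh y-u_0'(x)\sinh y.$$

For $x=ms$ and $|z|<1/h$, define $X_{n,s}(z)=\rho^{-1/3}Y_x(y)/\cosh y$, where $\tanh y=hz$. By Section 3.2,

$$\tilde X_{n,s}(z)=\rho^{-1/3}RY_x(y)/\cosh y,\qquad\tilde X_{n,s}(0)=\rho^{-1/3}\Gamma(ms).$$

**Lemma 7.** *Jointly with the convergence in Lemma 6, $\tilde X_{n,s}$ converges in distribution, locally uniformly, to $\tilde X_s$. For $t\in(0,1]$,*

$$\frac1{m\rho^{1/3}}\int_2^{mt-2}\Gamma\to2\kappa\int_0^t\lambda^{1/3}\quad\text{in probability.}$$

**Proof.** Since $u_0''=u_0-2\nu_0$,

$$Y_x(y)\le\xi(x+y)-\xi(x)\cosh y-Q_x(y),$$

with equality when $x+y\in(0,m]$. Here $Q_x(y)=2\int\sinh|x+y-x'|\,\nu_0(dx')$, the integral running over $x'$ between $x$ and $x+y$. The density of $\nu_0$ is at least $\rho\min\lambda$ on $[x-1,x+1]$. So there is $c>0$ with $Q_x(y)\ge4c\rho(\cosh y-1)$ for all $y$. Put

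$$A_x=\rho^{-1/3}\sup_y\{\xi(x+y)-\xi(x)-c\rho y^2\},\qquad\Omega_x=\{|\xi(x)|\le c\rho\}.$$

Split the supremum at the radii $b_j=2^jh\sqrt a$. Then (A.3) gives

$$P(A_x>a)\le\sum_{j\ge0}\frac{C\rho b_j}{(\rho b_j^2)^2}\le Ca^{-3/2},\qquad P(\Omega_x^c)\le C/\rho.$$

On $\Omega_x$ we have $Y_x(y)\le\rho^{1/3}A_x-c\rho(\cosh y-1)$, and hence

$$X_{n,s}(z)\le A_x-cz^2/2. \tag{A.4}$$

For bounded $z$, $\rho^{-1/3}Q_x(y)\to\lambda(s)z^2$ and $\rho^{-1/3}\xi(x)(\cosh y-1)=o_p(1)$, both uniformly. By Lemma 6, $X_{n,s}$ converges to $X_s$ locally uniformly in distribution.

Along a subsequence, take an almost sure representation in which $A_x$ also converges. By (A.4), the convex functions $a\mapsto\sup_z\{X_{n,s}(z)-az\}$ converge pointwise, hence locally uniformly, to the corresponding function for $X_s$. Evaluating at $z=\pm b$, for arbitrarily large $b$, shows that they are eventually bounded below by $b|a|$ minus a constant. Their conjugates, the majorants, therefore converge pointwise, and by concavity locally uniformly. This proves the first claim.

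On $\Omega_x$, (A.4) gives $0\le\rho^{-1/3}\Gamma(x)\le A_x$. In all cases, subadditivity gives

$$\Gamma(x)\le R|\xi|(x)+|\xi(x)|\le2\sum_jw_{(j,j+1]}(x)\sup_{(j,j+1]}|\xi|.$$

The right side has second moment $O(\rho)$, so $E\{\Gamma(x);\Omega_x^c\}=O(1)$. Consequently,

$$\limsup_n\sup_{x\in[2,m-2]}E\{\rho^{-1/3}\Gamma(x)-a\}^+\le Ca^{-1/2}. \tag{A.5}$$

The variables $\min\{\rho^{-1/3}\Gamma(ms),a\}$ are bounded and, by Lemma 6, asymptotically independent for distinct $s$. By bounded convergence, their integral over $s$ has variance tending to zero and mean tending to $\int_0^tE\min\{\tilde X_s(0),a\}\,ds$. Now let $a\to\infty$, using (A.5) and Lemma 3. ∎

**Proof of Theorem 2.** We have $\int_{-\infty}^0v=v(0)$, and $|v-\xi-\Gamma|\le\|r\|$ on $(0,m]$. By (3.2), (A.2) and Lemmas 4 and 5, for $t\in(0,1]$,

$$\hat\Lambda_n(t)-\Lambda_0(t)=-\frac{v'(mt+)}{2n}+\frac1{2n}\int_0^{mt}\xi+\frac1{2n}\int_2^{mt-2}\Gamma+O\Big(\frac{\|r\|}\rho\Big)+e_n, \tag{A.6}$$

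where $|e_n|\lesssim(nm)^{-1/2}$. Under the hypotheses of the theorem, $e_n=o_p(n^{-1/2})$ and $\|r\|/\rho=o_p(\rho^{-2/3})$. Lemmas 6 and 7 identify the second and third terms of (A.6) with those of (2.2).

For the first term, let $t<1$, $x=mt$ and $\tanh y=hz$. Consider

$$H_n(z)=\rho^{-1/3}\{u(x+y)-f_0(x)\cosh y-u_0'(x)\sinh y\}/\cosh y.$$

This function is concave, and $H_n'(0+)=\rho^{-2/3}v'(x+)$. By (A.2) and Lemma 5, $H_n-\tilde X_{n,t}\to0$ locally uniformly in probability. Derivatives of convergent concave functions converge wherever the limit is differentiable. Hence $\rho^{-2/3}v'(mt+)$ converges in distribution to $\tilde X_t'(0)$, jointly with the normal term and independently of it. Lemma 3, the symmetry of $Z$, and the identity $\rho^{2/3}/n=(nm^2)^{-1/3}$ give (2.2). ∎

### C. Proof of Theorem 1

The estimator is monotone and the claimed limit is continuous, so pointwise convergence suffices.

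*The case $\rho_0=\infty$.* Identity (A.6) needs only $\rho\to\infty$. Its first term is $o_p(1)$, because $|v'|\le u+u_0\le C\rho+\|v\|$ and $m\to\infty$. The other terms are $o_p(1)$ by Lemmas 5–7.

*Reduction to $RG$ when $\rho_0<\infty$.* Index the pooled events by $j$, with stretched positions $x_j$. Let $J_j$ be the cell of the event's own subject that contains it, and put $w_j=w_{J_j}$. Then $G=\sum_j1_{J_j}$, and

$$\max_jw_j\le RG\le\sum_jw_j.$$

Given the counts, $Ew_j(x)\le Ce^{-|x-x_j|/2}$. The pooled events have intensity at most $C\rho$ and second factorial moment density at most $C\rho^2$. Using the Cauchy-Schwarz inequality given the counts, we obtain

$$E\sum_jw_j(x)\le C\rho,\qquad E\Big\{\sum_jw_j(x)-RG(x)\Big\}\le E\sum_{j\ne j'}\{w_j(x)w_{j'}(x)\}^{1/2}\le C\rho^2. \tag{A.7}$$

It follows that $E\{RG(x)^2\}$ is bounded. Also $\int RG=O_p(n)$, and the integral of $RG$ outside $[0,m]$ is $O_p(1)$.

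At an atom $z$ of $\nu$ we have $G(z)=K\nu(z)>0$, so $z$ lies in some $J_j$. Condition on the counts and apply Lemma 4(a) to the $\ell$-neighbourhood of the events. With probability tending to one, this set contains all the atoms, and

$$|f-G|\le w,\qquad w(x)=\ell n^{-1/2}\int e^{-(|x-y|-\ell)^+}\nu(dy).$$

The function $w$ is a mixture of the functions $w_{[y-\ell,y+\ell]}$, so it lies in $\mathcal S$. By (3.3) and $\int u=2\nu(\mathbb R)$,

$$\int|u-RG|\le\ell(\ell+1)n^{-1/2}\int u.$$

Therefore $\int u=O_p(n)$ and $\int|u-RG|=o_p(n)$.

*The limit of $RG$.* We claim that, for $t\in[0,1]$,

$$\frac1{2n}\int_0^{mt}RG\to\int_0^t\psi(\rho_0\lambda)\lambda\quad\text{in probability.} \tag{A.8}$$

If $\rho_0=0$, then (A.7) allows us to replace $RG$ by $\sum_jw_j$. The left side becomes an average of $n$ i.i.d. variables with bounded second moments. For an event at original time $s$, the mean of $\int_0^{mt}w_j$ tends to 4 if $0<s<t$ and to 0 if $s>t$. The limit is thus $2\Lambda_0(t)$.

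If $\rho_0>0$, fix $s\ne s'$ in $(0,1)$ and retain only the events within distance $a$ of $ms$ or $ms'$. A subject contributes an event with probability $O(1/m)$, and two or more with probability $O(1/m^2)$. Center the retained events and their cells at $ms$ and $ms'$. By Poisson approximation, they converge in total variation to independent restrictions of the marked processes that define $G_{\rho_0\lambda(s)}$ and $G_{\rho_0\lambda(s')}$.

By subadditivity, discarding the events farther than $a$ from $ms$ changes $RG(ms)$ by at most $Ce^{-a/2}$ in mean. The same holds for the limiting process. So $RG(ms)$ and $RG(ms')$ converge jointly to independent variables distributed as $RG_{\rho_0\lambda(s)}(0)$ and $RG_{\rho_0\lambda(s')}(0)$. Their second moments are bounded. The truncation argument that ends the proof of Lemma 7 therefore applies to $(2\rho)^{-1}\int_0^tRG(ms)\,ds$, and it gives (A.8).

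Extend $\hat\Lambda_n$ and the claimed limit as constants outside $[0,1]$. We have shown that, for every real $t$,

$$\frac1{2n}\int_{-\infty}^{mt}u=\frac12\int\hat\Lambda_n(t-y/m)e^{-|y|}\,dy$$

converges in probability to the claimed limit. For each $\epsilon>0$, this quantity lies between $\hat\Lambda_n(t-\epsilon)$ and $\hat\Lambda_n(t+\epsilon)$, up to an error $e^{-m\epsilon}\hat\Lambda_n(1)=o_p(1)$. Continuity of the limit gives the convergence of $\hat\Lambda_n(t)$.

*Properties of $\psi$.* We have $EG_\theta(0)=2\theta$ and $E\sum_jw_{I_j}(0)=4\theta$. With positive probability $G_\theta(0)=0<RG_\theta(0)$, so $\psi>1$. Almost surely, two of the intervals are disjoint and lie to the left of 0. Bounding the sum of their indicators by the indicator of their convex hull gives $RG_\theta(0)<\sum_jw_{I_j}(0)$, so $\psi<2$. The argument for (A.7) gives $\psi(\theta)\ge2-C\theta$.

Retain each interval independently with probability $a$, which produces $G_{a\theta}$. The conditional mean of $RG_{a\theta}$ lies in $\mathcal S$ and dominates $aG_\theta$. Hence $\psi(a\theta)\ge\psi(\theta)$. The same coupling shows that $\theta\psi(\theta)$ is nondecreasing, so $\psi$ is continuous on $[0,\infty)$.

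Finally, let $\theta_j\to\infty$ and let $N$ be a unit-rate Poisson process. Choose increasing $n_j$ so large that $m=n_j/\theta_j\ge j$ and $|\hat\Lambda_{n_j}(1)-\psi(\theta_j)|\le1/j$ with probability at least one half. The case $\rho_0=\infty$, applied along this sequence, gives $\psi(\theta_j)\to1$. The consistency criterion for arbitrary $m_n\to\infty$ follows by taking subsequences. ∎

### D. Proofs for Section 4

**Proof of Proposition 1.** Condition on the counting processes and on the pooled visit times. The subject labels of the visits in $(0,1)$ are then independent and uniform. The count observed at time $s$ is therefore $\bar N(s)$ plus an error. The errors are independent and centered, with variances at most $n^{-1}\sum_iN_i(1)^2=O_p(1)$.

Put $b=(nm)^{-1/3}$. By the max-min formula, $\hat\Lambda_{OSM}(t)$ is at most $\bar N(t+b)$ plus the largest average error over the windows $[s,t+b]$ with $s\le t$. The Hájek-Rényi inequality shows that this maximum is $O_p\{(nmb)^{-1/2}\}=O_p(b)$. The lower bound is symmetric, and $E\{\bar N(t+b)-\bar N(t-b)\}=O(b)$. ∎

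**Proof of Theorem 3.** With $x=mt$,

$$n\{\check\Lambda_n(t)-\bar N(t)\}=\int_{y\le x}K(x,y)\nu(dy)-\sum_i\big[N_i(t)-N_i\{T_i(t)\}\big]. \tag{A.9}$$

By passing to subsequences, we may assume either that $\rho\to\infty$ or that $\rho$ is bounded.

If $\rho\to\infty$, the right side of (A.9) equals

$$\tfrac12\{v(x)-v'(x+)\}+r_-(x)-\sum_i\big[M_i(t)-M_i\{T_i(t)\}\big].$$

The last sum is centered with variance $O(\rho)$. Appendix B gives $|v(x)|\lesssim\rho^{1/2}$, $v'(x+)=O_p(\rho^{2/3})$ and $r_-(x)=o_p(\rho^{1/3})$. All of these terms are $o_p(\sqrt n)$, because $\rho=o(n^{3/4})$.

If $\rho$ is bounded, apply Lemma 4(a) to $[x-\ell,x]$. The integral in (A.9) vanishes unless this interval contains an atom of $\nu$. If it does, let $z$ be the last one. Since $K(x,y)\le K(z,y)$ for $y\le z$, the integral is at most $K\nu(z)=G(z)$. Both terms on the right of (A.9) are thus bounded by the number of events within $2\ell$ of $x$, which is $O_p(\ell)$. ∎

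**Proof of Theorem 4.** Work in stretched time, and let $\nu$ now correspond to $n\hat\Lambda_n(\cdot;\omega)$. The weighted Kuhn-Tucker conditions give

$$\frac1n\sum_j\omega\{I_j(x)\}\nu\{I_j(x)\}\ge\sum_j\omega\{I_j(x)\}N_j\{I_j(x)\},\qquad x\in(0,m]. \tag{A.10}$$

Below, $I_j(x)$ denotes the gap of the full process $\Pi_j$ that contains $x$. For the events that we retain, these gaps are also cells.

By stationarity, $x$ is uniformly placed in its gap, given the length of the gap. Hence

$$E\big[g\{|I_j(x)|\}1\{y\in I_j(x)\}\big]=k_g(|x-y|),\qquad k_g(z)=E\{g(L)(1-z/L)^+\}.$$

The random function inside the expectation is monotone in $y$ on each side of $x$ and has an integrable envelope. The law of large numbers thus holds uniformly in $y$. Since $k_g$ is convex and nonincreasing,

$$k_g(|y-\alpha|)+k_g(|y-\beta|)\le k_g(0)+k_g(\beta-\alpha)\quad\text{for all }y\text{ and }\alpha<\beta. \tag{A.11}$$

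Fix $\eta>0$. Consider an event of subject $i$ at $x\le mt$, with gap $I=(\alpha,\beta]$. Call it *good* if the following hold.

1. It is farther than $4b_n$ from $0$, from $mt$, and from every other event.
2. The gap $I$ and all the gaps $I_j(\alpha)$, $I_j(\beta)$ with $j\ne i$ have length at most $b_n$.
3. We have $g(|I|)\le\eta n$, and, for $z\in\{\alpha,\beta\}$ and all $y$,
$$\frac1n\sum_{j\ne i}g\{|I_j(z)|\}1\{y\in I_j(z)\}\le k_g(|y-z|)+\eta.$$

The expected number of events that violate the first requirement is $O(n^2b_n/m)=o(n)$. Given the counts, the second fails with probability at most $2nP(L>b_n)\to0$. The third fails with probability tending to zero, because the other processes are independent of $(\alpha,\beta)$. By stationarity, these probabilities do not depend on $x$. So all but $o_p(n)$ of the events in $(0,mt]$ are good.

For a good event, add the inequalities (A.10) at $\beta$ and at a point just to the right of $\alpha$. Almost surely no other subject has a visit at $\alpha$, so the other subjects' cells at the latter point are the $I_j(\alpha)$. All the cells involved lie in $J=[x-2b_n,x+2b_n]$. On $J$, the function $p(\cdot/m)$ is constant up to a factor $1+o(1)$, uniformly in $x$. By (A.11),

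$$\nu(J)\ge\{1-o(1)\}\gamma_\eta(|I|),\qquad\gamma_\eta(z)=\min\Big\{\frac1\eta,\ \frac{2g(z)}{k_g(0)+k_g(z)+4\eta}\Big\}.$$

The sets $J$ of distinct good events are disjoint subsets of $(0,mt]$. Sum over them, and apply the law of large numbers over subjects to the bounded function $\gamma_\eta$. This gives

$$\hat\Lambda_n(t;\omega)\ge\Lambda_0(t)E\{\gamma_\eta(L)\}-o_p(1).$$

Let $F_g$ be the distribution function of the law $g(z)P(L\in dz)/E\{g(L)\}$. Then $k_g(z)/k_g(0)\le1-F_g(z)$. Under this law, $F_g(L)$ is stochastically at least as large as a uniform variable. By monotone convergence,

$$\lim_{\eta\downarrow0}E\{\gamma_\eta(L)\}=\int\frac{2\,dF_g(z)}{1+k_g(z)/k_g(0)}\ge\int_0^1\frac{2\,da}{2-a}=2\log2.\qquad∎$$
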